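\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mc}{\mathcal}
\newcommand{\eqd}{\overset{d}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Dependent errors under closely spaced change points]{Identification and autocovariance estimation for a change point model whose jumps are closer than the range of dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a regression model in which a bounded signal, the sum of a continuous function and a step function, is observed with stationary $m$-dependent errors of unknown law. When the number of jumps is proportional to the sample size, existing autocovariance estimators need all change points to be at least $m+2$ observations apart. We show that it is enough that no two of them be adjacent, whatever the value of $m$. Under this condition the data determine the entire law of the errors, with one unavoidable exception: the signal may itself behave like an $m$-dependent process. The same dichotomy holds when $m$ is unknown, and when the errors are only assumed to be mixing.

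We construct a consistent estimator of the error law and closed-form estimators of the autocovariances. The latter attain the rate $n^{-1/2}/b$, where $b$ measures the dependence of the signal beyond lag $m$. If the spacing is at least $(m+3)/2$, the exception cannot occur and the rate is never worse than $n^{-1/4}$. Matching minimax lower bounds are given for both rates.
\end{abstract}

\maketitle

\section{Introduction}

Consider observations from the semiparametric change point model
\begin{equation}\label{model}
y_i=\mu_i+\ve_i,\qquad \mu_i=f(i/n)+g(i/n),\qquad i=1,\dots,n,
\end{equation}
where $f$ is continuous, $g$ is a step function and $(\ve_i)$ is a stationary process with mean zero. Unless stated otherwise the errors are $m$-dependent, that is, $(\ve_i)_{i\le0}$ is independent of $(\ve_i)_{i>m}$. Inference about $f$ and $g$ requires the autocovariances $\gamma_h=\E[\ve_0\ve_h]$, and finite sample calibration may require the whole law of the errors. Both have to be estimated before the jumps are located.

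The standard tools are quadratic forms in differences of the data. They need a lower bound $L$ on the number of observations between consecutive change points. \citet{TM} proved $\sqrt n$-consistency for $L>4(m+1)$ and $o(\sqrt n)$ bounded jumps. \citet{LT} treated model \eqref{model} under a condition that amounts to $L\ge m+2$, and asked whether a less restrictive condition is possible. \citet{Chan} and \citet{GKLS} allow other forms of dependence, with jumps at a vanishing fraction of the sampling points. A positive fraction is allowed by \citet{HNX} for independent errors and $L\ge2$, building on \citet{MS}. \citet{Liu} extend this to $m$-dependent errors, again for $L\ge m+2$.

The bound $m+2$ is a natural limit for second moments. A signal made of independent levels on blocks of length $m+1$ has the same empirical covariances as an $m$-dependent process. The bound is nevertheless restrictive, since it requires every state of the signal to outlast the memory of the noise.

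The first contribution of this paper is to show that the spacing need not be related to $m$ at all. If $L\ge2$, the law of the errors is identified unless the signal is itself $m$-dependent, see Theorem~\ref{th:sep}. No parametric, Gaussian or linear structure is assumed. The statement remains true with ``$m$-dependent'' replaced by ``mixing''. It rests on a uniqueness property of sums of independent step processes, Lemma~\ref{lem:exchange}. Theorem~\ref{th:law} turns it into a consistent estimator.

The second contribution is Theorem~\ref{th:rate}, which gives minimax rates for the autocovariances when $2\le L\le m+1$. They are attained by explicit functions of fourth-order sample cumulants.

The closest identification results known to us concern deconvolution with unknown noise, cf.\ \citet{Kot}, \citet{GR} and especially \citet{GLL}. The latter authors treat noise made of two independent blocks. They require of every candidate signal that its Laplace transform does not vanish identically in one block for any complex value of the other. We start from the same ratio of Laplace transforms. For step signals we replace their requirement by the mere absence of independence, imposed on the true signal only. The use of higher cumulants to remove measurement error goes back to \citet{Geary}, and Section~\ref{sec:mix} is in the spirit of \citet{Rig}.

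Section~\ref{sec:main} states the main results and Section~\ref{sec:est} presents the explicit estimators. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Main results}\label{sec:main}

We first fix some notation. Let $m\ge0$, $B>0$, $M>0$ and a modulus of continuity $\omega$ be given, and put $\omega_n=\omega(1/n)$. An index $i$ is a change point if $g(i/n)\neq g((i-1)/n)$. Let $\mc M_n(L)$ be the set of signals $\mu$ in \eqref{model} such that $\max_i|\mu_i|\le B$, $f$ has modulus $\omega$, and distinct change points differ by at least $L$. Their number is not restricted. Let $\mc E$ be the set of laws of stationary, zero mean, $m$-dependent processes with $\E\ve_0^8\le M$. Constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ may depend on $m,B,M,\omega$.

Given $\mu$, extend it periodically and let $P_n$ be the law of $(\mu_{I+i})_{i\in\Z}$, where $I$ is uniform on $\{1,\dots,n\}$. A \emph{limit} of a sequence of signals is a process $G$ whose law is a weak limit point of $(P_n)$. Limits always exist and are stationary. If $L\ge2$, then $\omega_n\to0$ implies that the increments $\theta_i=G_i-G_{i-1}$ satisfy
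\begin{equation}\label{sparse}
\theta_i\,\theta_{i+1}=0\quad\text{almost surely, for all }i .
\end{equation}
We call a bounded stationary process satisfying \eqref{sparse} a \emph{step process}. Its \emph{fluctuation} is $G-\bar G$, where $\bar G=\lim_k k^{-1}\sum_{i=1}^kG_i$. The random constant $\bar G$ absorbs the trend $f$.

The empirical law of the data estimates the law of $G+\ve$, with $G$ and $\ve$ independent. The question is whether this law determines that of $\ve$. Below, mixing has its ergodic-theoretic meaning: two blocks of fixed length become independent in distribution as their distance grows. No rate is required.

\begin{theorem}\label{th:sep}
Let $\mc N$ be one of the following classes of stationary, integrable, zero mean processes:
\begin{enumerate}
\item[(a)] the $m$-dependent processes, for a given $m$;
\item[(b)] the processes that are $m$-dependent for some $m$;
\item[(c)] the mixing processes.
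\end{enumerate}
Let $G$ be a step process and let $\ve\in\mc N$ be independent of $G$.

If $G-\bar G\notin\mc N$, then $G+\ve\eqd G'+\ve'$, with $G'$ a step process and $\ve'\in\mc N$ independent of $G'$, implies $\ve'\eqd\ve$.

If $G-\bar G\in\mc N$ and $G-\bar G\neq0$, then there is such a decomposition in which $\ve'$ and $\ve$ have different laws.
\end{theorem}

\begin{remark}
Condition \eqref{sparse} cannot be dropped. If $L=1$, any bounded independent component of the noise can be moved into the signal, whatever the signal is.
\end{remark}

\begin{remark}
In case (c) the errors may be nonlinear and may have long memory. Suppose that the average squared jump per observation has different limits on the two halves of the sample. Then the increments of $G$ are not ergodic, so the error law is identified.
\end{remark}

Call a sequence of signals \emph{noise-like} if one of its limits has a nonzero $m$-dependent fluctuation.

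\begin{theorem}\label{th:law}
There is an estimator $\wh\nu_n$, depending only on the data and on $m,B,M,\omega$, with the following property. For every $\nu\in\mc E$ and every sequence of signals in $\mc M_n(2)$ that is not noise-like, $\wh\nu_n\to\nu$ weakly in probability, and the autocovariances converge as well. If $2L\ge m+3$, no sequence in $\mc M_n(L)$ is noise-like, and the convergence is uniform over $\mc M_n(L)\times\mc E$.
\end{theorem}

The exception is not a defect of the estimator. Suppose that the signal is a realization of an $m$-dependent step process $X$. Then the data have the same law as under the constant signal $\E X_0$ with errors $\ve+X-\E X_0$.

To obtain rates we need a measure of the dependence of the signal beyond lag $m$. With indices modulo $n$, define
\begin{equation}\label{beta}
\beta(\mu)=\frac1{2n}\sum_{i=1}^n\left\{(\mu_{i+m+2}-\mu_i)^2-(\mu_{i+m+1}-\mu_i)^2\right\}.
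\end{equation}
When $f=0$ and $L\ge m+2$, $2n\beta(\mu)$ is the sum of the squared jumps, up to a boundary term. Consider the minimax risk
\[
R_n(L,b)=\inf_{\wh\gamma}\ \sup\Big\{\E\max_{0\le h\le m}|\wh\gamma_h-\gamma_h|:\ \mu\in\mc M_n(L),\ |\beta(\mu)|\ge b,\ \nu\in\mc E\Big\},
\]
where the infimum is over all estimators.

\begin{theorem}\label{th:rate}
Let $2\le L\le m+1$ and $\omega_n=O(n^{-1/2})$. There is $b_0>0$ such that, for large $n$ and uniformly in $0\le b\le b_0$:
\begin{enumerate}
\item[(i)] if $b\ge n^{-1/4}$, then $R_n(L,b)\asymp n^{-1/2}/b$;
\item[(ii)] if $2L\ge m+3$, then $R_n(L,b)\asymp\min\{n^{-1/4},\,n^{-1/2}/b\}$;
\item[(iii)] if $3L\le m+3$, then $R_n(L,b)\asymp\min\{1,\,n^{-1/2}/b\}$.
\end{enumerate}
In case (ii), the conclusion $R_n(L,0)\asymp n^{-1/4}$ only requires $\omega_n=O(n^{-1/4})$.
\end{theorem}

\begin{remark}
For fixed $b$ the rate is $n^{-1/2}$ for every $m$ and every $L\ge2$. For example, let $f=0$, let the segment lengths be i.i.d.\ copies of an integrable $T\ge2$, and let the levels be i.i.d.\ and bounded, with variance $\sigma^2>0$, independent of the lengths. Then $\beta(\mu)\to\sigma^2\,\PP(T\ge m+2)/\E T$. So it suffices that a positive fraction of the segments, at unknown positions, satisfy the spacing condition that earlier work imposes on all of them. Moreover, $m$ may be replaced by any larger integer, so dependence of the signal at any lag beyond $m$ can be used.
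\end{remark}

\begin{remark}
If $(m+3)/3<L<(m+3)/2$ and $b<n^{-1/4}$, we only prove $c\,n^{-1/4}\le R_n(L,b)\le C\min\{1,n^{-1/2}/b\}$. Throughout, $m$ is fixed and the signal is bounded. The estimators of \citet{Liu} for $L\ge m+2$ do not need a bounded signal.
\end{remark}

\section{Asymptotic properties of cumulant-based autocovariance estimators}\label{sec:est}

In this section $G_i=\mu_{I+i}$ has law $P_n$ and $\theta_i=G_i-G_{i-1}$. Put
\[
r_j=\E[\theta_0\theta_j],\qquad e_j=\E[\theta_0G_j]=\tfrac12r_0+r_1+\dots+r_j ,\qquad j\ge0,
\]
so that $\beta(\mu)=e_{m+1}$. In the same way let $Y_i=y_{I+i}$ and $x_i=Y_i-Y_{i-1}$. Averaging over $I$ alone gives statistics $\wt r_j$, $\wt e_j$ and sample joint cumulants $\wt\kappa$. Each takes $O(n)$ operations.

The statistic $\wt e_j$ estimates $e_j+\gamma_j-\gamma_{j+1}$. Hence any estimates $\wh r_0,\dots,\wh r_m$ lead to
\begin{equation}\label{gammahat}
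\wh\gamma_h=\sum_{j=h}^m\Big(\wt e_j-\tfrac12\wh r_0-\wh r_1-\dots-\wh r_j\Big),\qquad h=0,\dots,m.
\end{equation}
The choice $\wh r_j=0$ gives the circular version of the estimator of \citet{LT}. The task is to estimate the $r_j$, which describe its bias.

\subsection{On the case of arbitrary spacing}

For $h\ge m+1$ define, by downward recursion in $j$,
\begin{equation}\label{Phat}
\wh P(j,h)=\begin{cases}
\wt r_j\,\wt e_h,& j\ge m+2,\\
-\wt\kappa(x_{-j},x_0,x_1,Y_{h+1})-\wh P(j+1,h+1),&0\le j\le m+1.
\end{cases}
\end{equation}
The errors do not contribute to this cumulant, because its arguments are separated by a gap longer than $m$. The signal contributes only products of covariances, because of \eqref{sparse}. As a result $\wh P(j,h)$ estimates $r_je_h$. Let $[\,\cdot\,]_a$ denote truncation to $[-a,a]$, and read a ratio with zero denominator as $0$.

\begin{proposition}\label{pr:1}
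Let $\wh r_j=[\wh P(j,m+1)/\wt e_{m+1}]_{4B^2}$ in \eqref{gammahat}. For $\mu\in\mc M_n(2)$ and $\nu\in\mc E$,
\[
\E\max_h|\wh\gamma_h-\gamma_h|\le C\,\frac{n^{-1/2}+\omega_nr_0}{|\beta(\mu)|}.
\]
\end{proposition}

\subsection{On the case $2L\ge m+3$}

Now any $m+3$ consecutive indices contain at most two change points. This gives a second identity, which is informative even if $\beta(\mu)=0$. For $h\ge m+2$ put $\wh S(j,h)=\wh P(j,h)-\wh P(j,h-1)$, which estimates $r_jr_h$. Then
\begin{multline}\label{Hhat}
\wh H_j=2\Big\{\wt\kappa(x_{-j},x_0,Y_{m+1}-Y_0,x_{m+2})+\wh P(j,m+1)\\
+\sum_{i=1}^{m+1}\big(\wh S(j+i,m+2)+\wh S(i,j+m+2)\big)\Big\}
\end{multline}
estimates $r_0r_j$.

\begin{proposition}\label{pr:2}
Let $\wh r_0=\max(\wh H_0,0)^{1/2}$ and $\wh r_j=[\wh H_j/\wh r_0]_{\wh r_0}$ in \eqref{gammahat}. If $2L\ge m+3$, then for $\mu\in\mc M_n(L)$ and $\nu\in\mc E$,
\[
\E\max_h|\wh\gamma_h-\gamma_h|\le C\,(n^{-1/4}+\omega_n).
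\]
\end{proposition}

\subsection{On errors that are not $m$-dependent}\label{sec:mix}

Theorem~\ref{th:sep}(c) also has an explicit counterpart. Compute the quantities above separately on the two halves of the sample. Write $\nabla$ for the difference between the halves and a bar for their average. With $K_j=-\nabla\wt\kappa(x_{-j},x_0,x_1,x_1)$, put
\[
\wh r_0=\frac{K_0}{2\nabla\wt r_0},\qquad \wh r_j=\frac{K_j-\wh r_0\nabla\wt r_j}{\nabla\wt r_0}\quad(j\ge1).
\]

\begin{proposition}\label{pr:3}
Let $\ve$ be stationary with mean zero and $\E\ve_0^8<\infty$. Assume that, for each monomial of degree at most four in $\ve$, the process of its shifts has absolutely summable autocovariances. If $\mu\in\mc M_n(2)$ and $\liminf_n|\nabla r_0|>0$, then for each fixed $j\ge0$,
\[
\overline{\wt e_j}-\tfrac12\wh r_0-\wh r_1-\dots-\wh r_j=\gamma_j-\gamma_{j+1}+O_{\PP}(n^{-1/2}+\omega_n).
\]
\end{proposition}

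\appendix

\section{Proofs of the theorems and propositions}\label{app:A}

A random vector or process $(\theta_i)$ is called \emph{sparse} if it satisfies \eqref{sparse}.

\begin{proof}[Proof of Theorem~\ref{th:sep}]
Let $\xi=G-\bar G$. By the ergodic theorem, for either sign,
\begin{equation}\label{xi}
\xi_i=\lim_{k\to\infty}\frac1k\sum_{j=1}^k(G_i-G_{i\pm j})\quad\text{almost surely}.
\end{equation}
Thus $\xi_i$ is a function of $(\theta_j)_{j\le i}$, and also a function of $(\theta_j)_{j>i}$. The same formula expresses any $\ve\in\mc N$ through its increments, since $\ve$ is ergodic with mean zero.

Let $G+\ve\eqd G'+\ve'$, and mark objects derived from $G'$ with a prime. Suppose first that $\theta\eqd\theta'$. The characteristic function of a block of $\theta$ is real analytic, so it is nonzero on a dense set and can be cancelled. Hence the increments of $\ve$ and $\ve'$ have the same law, and $\ve\eqd\ve'$.

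For the first assertion it remains to show that $\xi\in\mc N$ when $\theta$ and $\theta'$ have different laws. Take $N\ge N_0$ and $A,A'$ as in Lemma~\ref{lem:exchange}.

In case (a), let $\Phi(s,t)$ be the joint moment generating function of the blocks $(\theta_{1-N},\dots,\theta_0)$ and $(\theta_{m+2},\dots,\theta_{m+1+N})$. The corresponding blocks of error increments are independent. Divide the joint characteristic function of the two blocks of increments of $G+\ve$ by the product of its marginals. The errors cancel, and we obtain
\begin{equation}\label{cross}
\frac{\Phi(s,t)}{A(s)A(t)}=\frac{\Phi'(s,t)}{A'(s)A'(t)}
\end{equation}
for purely imaginary $s,t$ near zero. After clearing denominators both sides are entire, so the identity extends to all arguments.

Fix a real $t$. Then $F=\Phi(\cdot,t)/A(t)$ is the moment generating function of the first block under an exponentially tilted law. Under that law the block is still bounded and sparse. The same holds for $F'=\Phi'(\cdot,t)/A'(t)$, and \eqref{cross} says that $AF'=A'F$. Lemma~\ref{lem:exchange} gives $F=A$. As $t$ and $N$ are arbitrary, $(\theta_j)_{j\le0}$ and $(\theta_j)_{j\ge m+2}$ are independent. By \eqref{xi}, $\xi$ is $m$-dependent.

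Case (b) follows from (a) with the larger of the two orders of dependence.

In case (c), let the distance between the two blocks tend to infinity, along any subsequence on which their joint laws converge for both $\theta$ and $\theta'$. Let $\Phi,\Phi'$ be the moment generating functions of the limits. The blocks of error increments are independent in the limit, so \eqref{cross} holds again, and $\Phi(s,t)=A(s)A(t)$. By compactness it follows that $\theta$ is mixing. So is its factor $\xi$.

For the second assertion let $0\neq\xi\in\mc N$. Since $\xi$ is ergodic, it is independent of the shift-invariant variable $\bar G$. Take $G'_i=\bar G$ and $\ve'=\ve+\xi\in\mc N$. The characteristic function of $\xi_0$ is not identically one near the origin, so $\ve_0'$ and $\ve_0$ have different laws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
Metrize weak convergence on $\R^\Z$ by $d(P,P')=\sum_j2^{-j}|P\phi_j-P'\phi_j|$, where the $\phi_j$ are continuous, bounded by one, and depend on finitely many coordinates. Let $\mc G$ be the set of laws of step processes bounded by $B$. Both $\mc G$ and $\mc E$ are compact. The autocovariances are continuous on $\mc E$ by uniform integrability. Write $P*\nu$ for the law of the independent sum and $v(P)=\E_P\theta_0^2$. These maps are uniformly continuous when $P$ ranges over laws on $[-B,B]^\Z$ and $\nu\in\mc E$.

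Let $\wt P_n$ be the law of $(y_{I+i})_{i\in\Z}$ given the data. For each $j$, the variable $\wt P_n\phi_j$ has variance $O(1/n)$ and mean $(P_n*\nu)\phi_j+O(1/n)$. Hence $\E\, d(\wt P_n,P_n*\nu)\to0$ uniformly over the model. Also $d(P_n,\mc G)\to0$ uniformly, because every limit of signals lies in $\mc G$.

Choose finite $1/n$-nets $\mc T_n$ of $\mc G\times\mc E$. By the preceding facts there are constants $0<a_n\to0$ such that, for every $(\mu,\nu)$, some $(P^\circ,\nu^\circ)\in\mc T_n$ satisfies
\[
\E\,d(\wt P_n,P^\circ*\nu^\circ)\le a_n,\qquad |v(P^\circ)-v(P_n)|\le a_n .
\]
Let $(\wh P_n,\wh\nu_n)$ minimize $d(\wt P_n,P*\nu')+\sqrt{a_n}\,v(P)$ over $(P,\nu')\in\mc T_n$. Comparison with $(P^\circ,\nu^\circ)$ gives
\begin{equation}\label{fit}
d(\wh P_n*\wh\nu_n,P_n*\nu)=o_\PP(1),\qquad v(\wh P_n)\le v(P_n)+o_\PP(1).
\end{equation}

Allow the error law to depend on $n$. Every subsequence has a further subsequence along which the signals have a limit $G$, the error laws converge to the law of some $\ve$, and both remainders in \eqref{fit} tend to zero almost surely. Any limit point $(G',\ve')$ of $(\wh P_n,\wh\nu_n)$ then satisfies $G'+\ve'\eqd G+\ve$ and $\E\theta_0'^2\le\E\theta_0^2$. If $G-\bar G=0$, then $\theta=\theta'=0$, and $\ve'\eqd\ve$ as in the previous proof. Otherwise $G-\bar G$ is not $m$-dependent, and Theorem~\ref{th:sep} gives $\ve'\eqd\ve$. This proves consistency.

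Finally let $2L\ge m+3$, and suppose that a limit of signals in $\mc M_n(L)$ has a nonzero $m$-dependent fluctuation $\xi$. The jumps of $\xi$ are at least $L$ apart. Choose $u$ with $\PP(\xi_{-1}\le u<\xi_0)>0$. Upcrossings of $u$ at times $0$ and $m+2$ are independent, so both occur with positive probability. There is then a third jump between them, which forces $m+2\ge2L$, a contradiction. Consistency therefore holds along every sequence of parameters, which is uniform consistency.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:1}]
Let $z$ be as in Lemma~\ref{lem:cum} and write $\beta=e_{m+1}$. If $|\wt e_{m+1}-\beta|\le|\beta|/2$, then
\[
|\wh r_j-r_j|\le\frac{2}{|\beta|}\Big(|\wh P(j,m+1)-r_j\beta|+|r_j|\,|\wt e_{m+1}-\beta|\Big)\le \frac{C(z+\omega_nr_0)}{|\beta|}.
\]
Otherwise $|\beta|\le Cz$, and $|\wh r_j-r_j|\le8B^2$ gives the same bound. Insert this and \eqref{second} in \eqref{gammahat}, use $|\beta|\le C$, and take expectations.
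\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:2}]
By Lemma~\ref{lem:cum}, $\Delta=\max_{j\le m}|\wh H_j-r_0r_j|\le C(z+\omega_nr_0)$. Note that $|r_j|\le r_0$, $|\wh r_j|\le\wh r_0$ and $|\wh r_0^2-r_0^2|\le\Delta$.

If $r_0^2\le4\Delta$, then $r_0\le C(\sqrt z+\omega_n)$, and hence $\wh r_0\le\sqrt{5\Delta}\le C(\sqrt z+\omega_n)$.

If $r_0^2>4\Delta$, then $|\wh r_0-r_0|\le\Delta/r_0\le r_0/4$, so $|\wh H_j/\wh r_0-r_j|\le4\Delta/r_0$. Truncation adds at most $\Delta/r_0$. Moreover,
\[
\Delta/r_0\le\min\{r_0/4,\ C(z/r_0+\omega_n)\}\le C(\sqrt z+\omega_n).
\]

In both cases $|\wh r_j-r_j|\le C(\sqrt z+\omega_n)$. The claim follows from \eqref{second} and $\E\sqrt z\le Cn^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:3}]
The summability assumption implies that, on each half, the sample moments of order at most four are within $O_\PP(n^{-1/2})$ of those of $G+\ve$. The cumulants of $\ve$ are the same on both halves and cancel under $\nabla$. On each half $\E|\theta_0\theta_1|=O(\omega_n+1/n)$, so
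\[
\kappa(\theta_{-j},\theta_0,\theta_1,\theta_1)=-r_jr_0+O(\omega_n+1/n).
\]
Up to $O_\PP(n^{-1/2}+\omega_n)$ we thus have $\nabla\wt r_j=\nabla r_j$ and $K_j=\nabla(r_jr_0)=\bar r_j\nabla r_0+\bar r_0\nabla r_j$. To the same order, $\wh r_j=\bar r_j$ and $\overline{\wt e_j}=\bar e_j+\gamma_j-\gamma_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
The upper bounds follow from Propositions~\ref{pr:1} and~\ref{pr:2} and from the estimator $\wh\gamma=0$. For the lower bounds we use two priors, cf.\ \citet[Section 2.7.4]{Tsy}. Since $R_n(L,b)$ is nonincreasing in $b$, it suffices to prove $R_n(L,b)\ge cn^{-1/2}/b$ in two cases:
\[
\text{(I)}\quad b\ge n^{-1/4};\qquad\qquad\text{(II)}\quad 3L\le m+3\ \text{ and }\ b\ge n^{-1/2}.
\]

Give each integer a \emph{short} mark with probability $p$ and a \emph{long} mark with probability $q$, all independently. Let $D=2m+3$. A mark is \emph{isolated} if no other mark of either kind lies within distance $D$. A long mark is \emph{free} if no other long mark lies within distance $D$. Let $\Lambda$ be the indicator of the union of the intervals $[i,i+m+1]$ over free long marks $i$. Define $\Lambda^\circ$ in the same way with isolated long marks.

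In case (I), let $X$ be the indicator of the union of the intervals $[i,i+m]$ over short marks $i$. Define $X^\circ$ in the same way with isolated short marks.

In case (II), let $X=X^\circ$ be the indicator of the union of the intervals $[i,i'+L-1]$ over short marks $i,i'$ with $0\le i'-i\le2L-1$. All runs of zeros and ones of $X$ have length at least $L$, and $X_j$ depends only on the short marks in $[j-2L+2,j+L-1]$.

In both cases $X$ is stationary, $m$-dependent and independent of $\Lambda$. Every point of its support lies in $[i,i+m+1]$ for some short mark $i$. So $p\le\E X_0\le(m+2)p$, and $\operatorname{Var}X_0\ge p/2$ for small $p$. With independent standard normal variables $(W_i)$, consider
\begin{align*}
H_0:&\quad\mu=\sigma(\Lambda^\circ+X^\circ),&\ve&=\sigma W;\\
H_1:&\quad\mu=\sigma(\Lambda+\E X_0),&\ve&=\sigma(W+X-\E X_0).
\end{align*}
For a small constant $\sigma>0$, both error laws are in $\mc E$ and both signals are in $\mc M_n(L)$, with $f=0$. Signal and errors are independent under each hypothesis. The two values of $\gamma_0$ differ by at least $\sigma^2p/2$.

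We next check the constraint on $\beta(\mu)=n^{-1}\sum_i\mu_i(\mu_{i+m+1}-\mu_{i+m+2})$, which is unchanged by adding a constant to $\mu$. Each long interval is at distance at least $m+3$ from the other intervals of the signal, so it contributes $\sigma^2/n$. The contribution of $X^\circ$ is zero in case (I) and has mean zero in case (II), apart from boundary terms. For small $p,q$ we get, under both hypotheses,
\[
\E\beta(\mu)\ge\sigma^2q/2-C/n,\qquad \operatorname{Var}\beta(\mu)\le C/n .
\]
The variance bound holds because the summands are bounded and finitely dependent. Take $q=C_1b$ with $C_1$ large, and then $b_0$ so small that $q$ is small. Since $b\ge n^{-1/2}$, Chebyshev's inequality gives $\PP(\beta(\mu)<b)\le1/10$.

Take $p=c_1n^{-1/2}/b$. In case (I) we have $p\le c_1b$, so $p(p+q)\le c_1(c_1+C_1)n^{-1/2}$. In case (II) we have $p\le c_1$ and $pq=c_1C_1n^{-1/2}$. For small $c_1$, Lemma~\ref{lem:KL} and Pinsker's inequality bound the total variation distance between the laws of the data by $1/2$.

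The two error probabilities of any test thus sum to at least $1/2$. After removing the events $\{\beta(\mu)<b\}$ they still sum to at least $3/10$. Apply this to the test that selects the value of $\gamma_0$ nearest to $\wh\gamma_0$. It follows that $R_n(L,b)\ge(3/20)\,\sigma^2p/4$.
\end{proof}

\section{Proofs of the lemmas used in Appendix~\ref{app:A}}\label{app:B}

The first lemma says that if $\theta+\zeta'\eqd\theta'+\zeta$, with independent sparse summands and with $\theta,\theta'$ stationary and different in law, then the summands have merely been exchanged.

\begin{lemma}\label{lem:exchange}
Let $\theta,\theta'$ be bounded, stationary, sparse processes with mean zero and different laws. There is $N_0$ such that the following holds for $N\ge N_0$. Let $A,A'$ be the moment generating functions of $(\theta_1,\dots,\theta_N)$ and $(\theta_1',\dots,\theta_N')$, and let $F,F'$ be those of any two bounded sparse vectors in $\R^N$. If $AF'=A'F$, then $F=A$.
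\end{lemma}

\begin{proof}
The four functions are entire, of exponential type, positive on $\R^N$, and equal to one at the origin. By sparsity they are annihilated by $\partial_i\partial_{i+1}$. The same is true of their linear combinations and of the homogeneous parts of these. Suppose that $F\neq A$.

\emph{Step 1: terms of lowest degree.} Bounded processes are determined by their moments. Let $k\ge2$ be the least order of a joint moment on which $\theta$ and $\theta'$ differ. Suppose that such a moment involves indices in an interval of $w$ integers, and put $N_0=2w$.

The lowest homogeneous part $\delta_*$ of $\delta=A'-A$ has degree $k$. Every variable $s_i$ occurs in it. Indeed, by stationarity we may translate that moment within $\{1,\dots,N\}$ so that its first or its last index is $i$.

Put $\psi=F-A$ and $\chi=F'-A'-\psi$. The hypothesis reads $A\chi=\delta\psi$. If $\psi_*$ is the lowest homogeneous part of $\psi$, then $\delta_*\psi_*$ is that of $\chi$. Applying $\partial_i\partial_{i+1}$ gives
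\[
\partial_i\delta_*\,\partial_{i+1}\psi_*+\partial_{i+1}\delta_*\,\partial_i\psi_*=0 .
\]
So the rational functions $\rho_i=\partial_i\psi_*/\partial_i\delta_*$ satisfy $\rho_{i+1}=-\rho_i$. As $\rho_i$ does not depend on $s_{i\pm1}$, they depend on no variable at all. They are nonzero because $\psi_*$ is not constant. Hence $\psi_*$ has degree $k$ and contains every variable. Two facts follow:
\begin{enumerate}
\item[(P1)] each of $A'/A$ and $F/A$ depends on every variable;
\item[(P2)] the first derivatives of $A,A',F,F'$ vanish at the origin.
\end{enumerate}

\emph{Step 2: two fixed planes.} On the space of real $2\times2$ matrices, $Q=\det$ is a quadratic form of signature $(2,2)$. Let $\langle\cdot,\cdot\rangle$ be its symmetric bilinear form, to which orthogonality refers. Put
\[
V=\begin{pmatrix}A&A'\\F&F'\end{pmatrix},\qquad\text{so that }Q(V)\equiv0 .
\]
In a linear space of singular $2\times2$ matrices, the nonzero elements have a common row space or a common column space. This gives a third fact:
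\begin{enumerate}
\item[(P3)] on any set where $V$ stays in a subspace on which $Q$ vanishes, one of $A'/A$ and $F/A$ is constant.
\end{enumerate}

For $s\in\R^N$ let $\Pi_i(s)$ be the span of the values of $\partial_iV$ on the line through $s$ parallel to the $i$th axis. By definition it does not depend on $s_i$. Differentiating $Q(V)=0$ gives $\langle\partial_iV,\partial_{i+1}V\rangle=0$. Here the first factor does not depend on $s_{i+1}$ and the second does not depend on $s_i$. Therefore $\Pi_i(s)\perp\Pi_{i+1}(s)$.

By (P1) and analyticity there is an open box $U\subset\R^N$ on which no partial derivative of $A'/A$ or $F/A$ vanishes. We claim that $\dim\Pi_i(s)\ge2$ for $s\in U$. Otherwise, along the line through $s$, we have $V=V(s)+\lambda u$ for a fixed matrix $u$ and a nonconstant continuous function $\lambda$. Then $Q(V(s)+\lambda u)=0$ for infinitely many $\lambda$, so $Q$ vanishes on the span of $V(s)$ and $u$. By (P3) this contradicts the choice of $U$.

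Since $Q$ is nondegenerate, every $\Pi_i$ is a plane on $U$, and $\Pi_{i+1}=\Pi_i^\perp$. For each $i$, $\Pi_1$ equals $\Pi_i$ or $\Pi_i^\perp$, so it does not depend on $s_i$. Thus $\Pi_1$ is a constant plane $\Pi$ on $U$. By analyticity, on all of $\R^N$,
\begin{equation}\label{planes}
\text{the values of }\partial_iV\text{ span }\Pi\text{ for odd }i,\text{ and span }\Pi^\perp\text{ for even }i.
\end{equation}

\emph{Step 3: no such plane exists.} We distinguish cases by the rank of $Q$ on $\Pi$.

\emph{Rank 2.} The planes $\Pi$ and $\Pi^\perp$ are complementary. By \eqref{planes}, $V=V_1+V_2$, where $V_1\in\Pi$ depends only on the odd variables and $V_2\in\Pi^\perp$ only on the even ones. As $Q(V_1)=-Q(V_2)$, both are constant. Write $Q=\ell_1\ell_2$ on $\Pi$, with independent complex linear forms. The functions $\ell_1(V_1)$ and $\ell_2(V_1)$ extend to entire functions of exponential type with constant product.

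If the product is zero, one of them vanishes identically, contrary to \eqref{planes}. Otherwise both are free of zeros. By Hadamard's factorization theorem they have the form $t\mapsto ae^{a't}$ on every complex line through the origin. By (P2) they are constant, again contrary to \eqref{planes}.

\emph{Rank 0.} Here $\Pi=\Pi^\perp$, and the values of $V-V(0)$ span $\Pi$. From $0=Q(V)=2\langle V(0),V-V(0)\rangle$ we get $V(0)\in\Pi^\perp=\Pi$. So $V$ takes its values in $\Pi$, and (P3) contradicts (P1).

\emph{Rank 1.} Let $u_0$ span $\Pi\cap\Pi^\perp$, and write $\Pi=\operatorname{span}(u_0,u_1)$ and $\Pi^\perp=\operatorname{span}(u_0,u_2)$. The form induced on $u_0^\perp/\R u_0$ has signature $(1,1)$ and $u_1\perp u_2$, so $Q(u_1)Q(u_2)<0$. By \eqref{planes},
\[
V=V(0)+\alpha_0u_0+\alpha_1u_1+\alpha_2u_2
\]
with real functions $\alpha_j$. Here $\alpha_1$ is a nonconstant function of the odd variables and $\alpha_2$ is a nonconstant function of the even ones. The equation $Q(V)=0$ becomes
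\[
Q(u_1)\alpha_1^2+Q(u_2)\alpha_2^2+2\sum_{j=0}^2\langle V(0),u_j\rangle\alpha_j=0 .
\]
We have $\langle V(0),u_0\rangle\ne0$, since otherwise fixing the even variables would force $\alpha_1$ to be constant. Solving for $\alpha_0$ expresses $V$ as a polynomial in $(\alpha_1,\alpha_2)$.

Choose an entry at which $u_0$ is nonzero. That entry of $V$ equals $\lambda_1\alpha_1^2+\lambda_2\alpha_2^2$ plus an affine function of $(\alpha_1,\alpha_2)$, with $\lambda_1\lambda_2<0$. The entry is positive, and $\alpha_1,\alpha_2$ vary independently. So the function $\alpha_j$ with $\lambda_j<0$ is bounded, and $V$ is bounded on the real $s_j$-axis. A random variable whose moment generating function is bounded on $\R$ is zero. Hence $\theta_j=\theta_j'=0$, and by stationarity $\theta=\theta'=0$. This contradicts the assumption that their laws differ.
\end{proof}

\begin{lemma}\label{lem:cum}
Let $\mu\in\mc M_n(L)$ with $L\ge2$, and let $\nu\in\mc E$. There is a random variable $z\ge1/n$ with $\E z\le Cn^{-1/2}$ such that, for the indices occurring in \eqref{gammahat}--\eqref{Hhat},
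\begin{equation}\label{second}
\wt e_j=e_j+\gamma_j-\gamma_{j+1}+O(z)
\end{equation}
and $\wh P(j,h)=r_je_h+O(z+\omega_nr_0)$. If $2L\ge m+3$, then also $\wh H_j=r_0r_j+O(z+\omega_nr_0)$.
\end{lemma}

\begin{proof}
Let $z_0$ be the largest absolute difference between a sample moment of $Y$ and the corresponding moment of $G+\ve$, over the finitely many moments of order at most four that occur. Each sample moment averages $n$ finitely dependent terms with bounded variance, apart from $O(1)$ terms that wrap around. Thus $\E z_0^2\le C/n$. Put $z=z_0+z_0^2+1/n$.

If $U_1,U_2,U_3$ have mean zero, then
\begin{multline}\label{kappa}
\kappa(U_1,U_2,U_3,U_4)=\E[U_1U_2U_3(U_4-\E U_4)]\\
-\E[U_1U_2]\E[U_3U_4]-\E[U_1U_3]\E[U_2U_4]-\E[U_2U_3]\E[U_1U_4].
\end{multline}
This is quadratic in the moments, and circular differences have sample mean zero. So all sample cumulants and products of covariances in question are within $O(z)$ of their values for $G+\ve$.

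Cumulants of $G+\ve$ are sums of those of $G$ and of $\ve$. This gives \eqref{second}, and also the claim on $\wh P(j,h)$ for $j\ge m+2$. In the fourth cumulants in \eqref{Phat} and \eqref{Hhat} the part due to $\ve$ is zero. Indeed, after a multilinear expansion, the arguments of each term form two nonempty groups more than $m$ apart, and these are independent.

It remains to compute the part due to $G$. Outside a wrap-around event of probability $O(1/n)$, one of $|\theta_0|,|\theta_1|$ is at most $\omega_n$, so $|\theta_0\theta_1|\le\omega_n(|\theta_0|+|\theta_1|)$. Hence $\E|\theta_{-j}\theta_0\theta_1|=O(\omega_nr_0+1/n)$ and $r_1=O(\omega_n+1/n)$. Since $e_{j+h+1}=O(r_0)$, formula \eqref{kappa} gives
\[
-\kappa(\theta_{-j},\theta_0,\theta_1,G_{h+1})=r_je_h+r_{j+1}e_{h+1}+O(\omega_nr_0+1/n).
\]
The claim on $\wh P(j,h)$ follows by downward induction on $j$.

Now let $2L\ge m+3$ and $J=G_{m+1}-G_0$. Change points cannot occur at $0$, at $m+2$ and also strictly between them. So one of $|\theta_0|,|J|,|\theta_{m+2}|$ is at most $(m+1)\omega_n$, outside the wrap-around event. Hence $\E|\theta_{-j}\theta_0J\theta_{m+2}|=O(\omega_nr_0+1/n)$. We have
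\[
\E[\theta_0J]=\E[J\theta_{m+2}]=\sum_{i=1}^{m+1}r_i=e_{m+1}-\tfrac12r_0,\qquad \E[\theta_{-j}J]=\sum_{i=1}^{m+1}r_{j+i}.
\]
By \eqref{kappa}, up to $O(\omega_nr_0+1/n)$,
\[
\kappa(\theta_{-j},\theta_0,J,\theta_{m+2})=\tfrac12r_0r_j-r_je_{m+1}-\sum_{i=1}^{m+1}\big(r_{j+i}r_{m+2}+r_ir_{j+m+2}\big).
\]
Substituting this in \eqref{Hhat} completes the proof.
\end{proof}

\begin{lemma}\label{lem:KL}
Consider the hypotheses in the proof of Theorem~\ref{th:rate}. Put $\pi=p(p+q)$ in case (I) and $\pi=pq$ in case (II). If $p$ and $q$ are smaller than a constant depending on $m$, the Kullback--Leibler divergence between the two laws of $(y_1,\dots,y_n)$ is at most $Cn\pi^2$.
\end{lemma}

\begin{proof}
Under $H_a$ we have $y/\sigma=T^a+W$, where $T^0=\Lambda^\circ+X^\circ$ and $T^1=\Lambda+X$. We reveal additional information that cuts the sample into independent pieces.

Partition $\Z$ into zones of $D$ consecutive integers and let $\eta=e^{-4D}/4$. If zone $j$ contains a mark, put $Z_j=0$. Otherwise put $Z_j=0$ with probability $\eta$ and $Z_j=1$ with probability $1-\eta$, independently. The $Z_j$ are i.i.d., with the same law under both hypotheses. For small $p,q$ we have $\eta\le\PP(Z_j=0)\le2\eta$.

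A \emph{cluster} of size $k\ge1$ is a maximal string of $k$ zones with $Z_j=0$, together with the next zone. Marks on opposite sides of an unmarked zone are more than $D$ apart. Hence $T^0$ and $T^1$ vanish off the clusters, and on a cluster they depend only on the marks inside it. Given $Z$, the observations in different clusters are therefore independent.

On a cluster of size $k$, the sequences $T^0$ and $T^1$ agree unless the cluster contains a short mark and another mark. In case (II) the other mark must be long. Conditioning on $Z$ multiplies the probability of two given marks by at most $\eta^{-2}$. So the conditional probability $\tau$ of disagreement is at most $(kD/\eta)^2\pi$.

Let $h_0,h_1$ be the conditional densities of $y/\sigma$ on the observed part of the cluster, whose dimension is $d\le(k+1)D$. Then $h_0-h_1=\tau(g_0-g_1)$, where $g_0$, $g_1$ and $h_1$ are mixtures of the $N(t,I_d)$ densities $\varphi_t$ with $t\in\{0,1,2\}^d$. The map $(g,h)\mapsto\int g^2/h$ is jointly convex, and $\int\varphi_t^2/\varphi_{t'}=e^{\|t-t'\|^2}\le e^{4d}$. Thus
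\[
\operatorname{KL}(h_0,h_1)\le\int\frac{(h_0-h_1)^2}{h_1}\le\tau^2\int\frac{g_0^2+g_1^2}{h_1}\le2\tau^2e^{4(k+1)D}.
\]
The expected number of clusters of size $k$ that meet $\{1,\dots,n\}$ is at most $(n+k)(2\eta)^k$. Revealing $Z$ can only increase the divergence, which is therefore at most
\[
\sum_{k\ge1}(n+k)(2\eta)^k\cdot2(kD/\eta)^4\pi^2e^{4(k+1)D}\le Cn\pi^2\sum_{k\ge1}k^52^{-k}.\qedhere
\]
\end{proof}

\end{document}
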